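# A Sum Rule for the Variational Nonlinear Filter, and What Convex Cost Functions Can Achieve

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eyink proposed to estimate a nonlinear stochastic system by minimizing a convex cost, the effective action plus the misfit to the data. He left open how far the resulting filter is from the optimal one. We answer this by an exact identity, valid in any dimension for every bounded signal observed continuously in independent white noise. Errors throughout are those of the observed variables, squared and integrated over time.

For a correct model, the mean-square distance to the Kushner–Stratonovich filter is at most the mean dispersion that the variational filter computes from its own Hessian. If the action is multiplied by any $\beta<1$, the true mean-square error is at most $1/(1-\beta)$ times the mean dispersion. A similar bound then holds with high probability at all times at once.

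If the optimal filter has relative error $\epsilon$, a suitable multiple of the action gives relative error at most $2\sqrt\epsilon$. In the worst case no convex function of the model trajectory improves this by more than a constant factor. However, a convex cost that may use histories outside the span of the model's own can bring the filter arbitrarily close to the optimum.

## 1. Introduction

In a filtering problem one estimates the present value of a signal from noisy measurements of its past. We take the measurements in the form
$$dY=Z(t)\,dt+dN(t),\qquad 0\le t\le T. \tag{1}$$
Here $N$ is a standard Wiener process in $\mathbb R^d$, independent of the signal. An error covariance $R$ is absorbed by replacing $Z$ with $R^{-1/2}Z$. Typically $Z(t)$ is a function of the state of a nonlinear stochastic equation, or of a chaotic system with random initial data. We assume only that $|Z(t)|\le\sigma$.

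The optimal filter is the conditional mean $m(t)$. For diffusions it is given by the equation of Stratonovich and Kushner [2, 3], which is in general infinite-dimensional.

Eyink [1] proposed a variational alternative. Let $\Gamma[z]$ be the *effective action*, the Legendre transform of $W[h]=\log\langle\exp\int h\cdot Z\,ds\rangle$. Given the data up to time $t$, one minimizes
$$\beta\,\Gamma[z]+\frac12\int_0^t|z|^2ds-\int_0^t z\cdot dY. \tag{2}$$
The last two terms are the least-squares misfit, less a constant. The minimizer $z_*(s|t)$ is the smoother, and $z_*(t)=z_*(t|t)$ is the filter. The inverse Hessian of (2), evaluated at $(t,t)$, is the dispersion $C(t)$ which the filter reports as its error bar. The choice in [1] is $\beta=1$. For a Gaussian model, $\beta<1$ multiplies the prior covariance by $1/\beta$, and so is a form of covariance inflation [4].

This cost is convex however nonlinear the dynamics may be. In inverse problems the same construction is called maximum entropy on the mean [5]. It is a mean-field approximation, and [1] could only hope that it stays near the optimal filter. Numerical comparisons were made in [6].

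A related practical question is whether the error bar can be believed. An approximate filter is said to *diverge* when its actual error far exceeds the error it reports. Rigorous results for inflated ensemble Kalman filters rely on structure in the dynamics, such as linearity [7], or dissipation together with sufficiently rich observations [8, 9].

The aim of this paper is to answer both questions without such hypotheses. We use the following mean values:

- $\mathcal E$, $\mathcal S$ and $\mathcal E_{\rm opt}$ are the time-integrated squared errors in $Z$ of the variational filter, the variational smoother and the optimal filter.
- $\mathcal C$ is the time-integrated trace of $C(t)$.
- $\mathcal H\ge0$ is the relative entropy between the Bayesian and mean-field ensembles.

For a correct model we prove the *sum rule*
$$\mathcal E+\mathcal S+2\beta\mathcal H=\mathcal C+\beta\,\mathcal E_{\rm opt}. \tag{3}$$
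At $\beta=1$ it bounds the distance to the optimal filter by $\mathcal C$. For $\beta<1$ it bounds $\mathcal E$ itself by $\mathcal C/(1-\beta)$, which excludes divergence in this time-integrated sense. For large $\beta$ it shows that the variational filter is accurate whenever the optimal one is, with the loss of a square root.

We then ask whether another convex cost could do better. In the worst case the square root is unavoidable for convex functions of the model trajectory. Without that restriction on the histories, convexity is no obstacle to optimal filtering.

Several ingredients are known. The link between filtering error and relative entropy is due to Duncan [10], and to Weissman [11] for mismatched models. Mitter and Newton [12] gave the free-energy characterization of the Bayesian filter. Following the minimum cost in time goes back to Mortensen [13]. Our Lemma 1 is a continuous-time form of the regret calculation for regularized forecasters, and Theorem 4 is a bound of a type familiar there [14]. The exponential inequality in I.4 follows the pattern of [15]. Other limitations of convex or fixed penalties, in static problems, are studied in [16, 17].

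The paper is organized as follows. Part I derives the sum rule and the bounds on the error. It also identifies the convex approximations that inherit the underlying inequality, among them a moment closure. Part II treats the accuracy attainable with convex costs. Two limiting arguments are deferred to the Appendices.

## I. The Sum Rule

### I.1. The Optimal and Variational Estimators

Let the model ensemble be a standard Borel probability space $(\Omega,\mu)$, with $Z(t,\omega)$ jointly measurable and $|Z|\le\sigma$. We write $\langle\cdot\rangle_\nu$ for an average over $\omega$, $H(\nu|\mu)$ for relative entropy, and $\|\cdot\|_t$ for the norm of $L^2[0,t]$.

Under the reference law $P_0$, $\omega$ has law $\mu$ and $Y$ is an independent Wiener process. Put
$$\ell_t[u]=\int_0^t u\cdot dY-\tfrac12\|u\|_t^2. \tag{4}$$

We allow the true history to have a different law $\mu'$, with $\mathcal K=H(\mu'|\mu)<\infty$. A *correct model* means $\mathcal K=0$. The true joint law is $P=(d\mu'/d\mu)\,e^{\ell_T[Z]}P_0$, and $E$ denotes its expectation.

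The posterior $\pi_t$ and the optimal filter $m(t)=\langle Z(t)\rangle_{\pi_t}$ obey the Kallianpur–Striebel formula [18],
$$d\pi_t/d\mu'=\exp\big(\ell_t[Z]-\ell_t[m]\big). \tag{5}$$
For a process $u$ adapted to the data, substituting (1) in (4) gives
$$\ell_t[Z]-\ell_t[u]=\int_0^t(Z-u)\cdot dN+\tfrac12\|Z-u\|_t^2. \tag{6}$$

The stationarity condition for (2) is $z=\delta W/\delta h$ with $h=\beta^{-1}(\dot Y-z)1_{[0,t]}$. Written out, it reads
$$z_*(s|t)=\langle Z(s)\rangle_{\nu_t},\qquad \frac{d\nu_t}{d\mu}\propto\exp\Big(\beta^{-1}\!\int_0^t Z\cdot\big(dY-z_*(s|t)\,ds\big)\Big). \tag{7}$$
We take (7) as the definition of the estimator for white-noise data. It has exactly one solution, since it is the critical-point equation of the strongly convex functional
$$G_t(a)=\beta\log\Big\langle\exp\Big(\beta^{-1}\!\int_0^tZ\cdot(dY-a\,ds)\Big)\Big\rangle_\mu+\tfrac12\|a\|_t^2. \tag{8}$$
We set $F_t=\min_a G_t(a)$.

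Let $\Sigma(s,s')$ be the covariance of $Z$ under $\nu_t$, regarded also as an operator on $L^2[0,t]$. The inverse Hessian of (2) at $(t,t)$ is
$$C(t)=\beta^{-1}\big[\Sigma(t,t)-\Sigma(t,\cdot)(\beta+\Sigma)^{-1}\Sigma(\cdot,t)\big]. \tag{9}$$
This formula remains meaningful when $\Sigma$ is degenerate.

The accumulated error and dispersion are
$$e_t=\int_0^t|Z(s)-z_*(s)|^2ds,\qquad c_t=\int_0^t{\rm tr}\,C(s)\,ds.$$
Of these, only $c_t$ can be computed from the data. The quantities in (3) are
$$\mathcal E=Ee_T,\qquad \mathcal C=Ec_T,\qquad \mathcal E_{\rm opt}=E\|Z-m\|_T^2,$$
$$\mathcal S=E\|Z-z_*(\cdot|T)\|_T^2,\qquad \mathcal H=E\,H(\pi_T|\nu_T).$$
By the orthogonality property of the conditional mean, $\mathcal E-\mathcal E_{\rm opt}=E\int_0^T|z_*(t)-m(t)|^2dt$.

### I.2. Evolution of the Minimum Cost

It is useful to begin with a general convex cost in finitely many variables. Let histories be written as $B(t)x$, with $x\in\mathbb R^n$ and $B(t)$ a bounded, measurable, nonrandom $d\times n$ matrix. Let $V$ be a convex $C^2$ function on $\mathbb R^n$, and take as cost its Legendre transform $J=V^*$. Put $\eta_t=\int_0^tB^\top dY$, $A_t=\int_0^tB^\top B\,ds$, and
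$$F(\eta,A)=\max_x\big[\eta\cdot x-\tfrac12x^\top Ax-J(x)\big],\qquad F_t=F(\eta_t,A_t). \tag{10}$$
If $x_*$ is the maximizer at time $t$ and $h=\eta_t-A_tx_*$, the filter and its dispersion are
$$z_*(t)=B(t)x_*,\qquad C(t)=B(t)\,V''(h)\big(I+A_tV''(h)\big)^{-1}B(t)^\top. \tag{11}$$

**Lemma 1.** *For such a cost, almost surely,*
$$F_t=V(0)+\ell_t[z_*]+\tfrac12\int_0^t{\rm tr}\,C(s)\,ds. \tag{12}$$
*The same formula, with $V(0)$ replaced by $0$, holds for the estimator (7)–(9) of any bounded signal.*

*Proof.* Since $V$ is finite, $J$ grows superlinearly and the maximum in (10) is attained. Maximizers are characterized by
$$x=\nabla V(h),\qquad h+A\nabla V(h)=\eta.$$
Two maximizers have the same $Ax$, by strict concavity in $A^{1/2}x$. They therefore have the same $h$, and coincide.

For $A\succeq0$ the matrix $I+AV''$ is invertible. By the implicit function theorem, $x_*$ is $C^1$ in $(\eta,A)$. Differentiating $F=V(h)+\frac12x_*^\top Ax_*$ gives
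$$dF=x_*\cdot d\eta-\tfrac12x_*^\top(dA)\,x_*.$$
Thus $F$ is $C^2$, with $\nabla_\eta^2F=V''(I+AV'')^{-1}$ and $F(0,0)=V(0)$. Itô's formula now yields (12).

We also record that
$$F_t=\min_a\Big[V\Big(\eta_t-\int_0^tB^\top a\,ds\Big)+\tfrac12\|a\|_t^2\Big], \tag{13}$$
since the gradient of the bracket vanishes at $a=Bx_*$.

Now suppose that $Z(t)=B(t)X$ for a bounded random vector $X$, as is the case for any finite ensemble of histories. Take $V(h)=\beta\log\langle e^{h\cdot X/\beta}\rangle_\mu$. Then (13) is the minimum of (8), and the Woodbury identity turns (11) into (9). The general bounded signal follows by approximation, as shown in Appendix 1. ∎

### I.3. Derivation of the Sum Rule

**Theorem 1.** *For every bounded signal, every $\beta>0$ and every true law with $\mathcal K<\infty$,*
$$\mathcal E+\mathcal S+2\beta\mathcal H=\mathcal C+\beta\,(\mathcal E_{\rm opt}+2\mathcal K). \tag{14}$$

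*Proof.* Put $a=z_*(\cdot|t)$. By (8), $\beta$ times the logarithm of the normalizing factor in (7) equals $F_t-\frac12\|a\|_t^2$. Completing the square gives
$$\beta\log\frac{d\nu_t}{d\mu}=\ell_t[Z]+\tfrac12\|Z-a\|_t^2-F_t.$$
Write $\Lambda_t=\ell_t[Z]-\ell_t[z_*]$. Inserting (12), we obtain for almost every history and data record
$$\beta\log\frac{d\nu_t}{d\mu}=\Lambda_t+\tfrac12\|Z-z_*(\cdot|t)\|_t^2-\tfrac12c_t. \tag{15}$$

Evaluate (15) at $t=T$ and at the true history. The stochastic integral in (6) has a bounded integrand, hence mean zero. Therefore
$$2\beta\,E\log(d\nu_T/d\mu)=\mathcal E+\mathcal S-\mathcal C.$$
In the same way (5) and (6) give
$$2E\log(d\pi_T/d\mu)=\mathcal E_{\rm opt}+2\mathcal K.$$
Conditionally on the data, the true history has law $\pi_T$. Hence
$$E\log(d\pi_T/d\mu)-E\log(d\nu_T/d\mu)=\mathcal H.$$
These three equations give (14). ∎

### I.4. Reliability of the Ensemble Dispersion

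We now use the sum rule to bound errors by the dispersion which the filter reports.

**Theorem 2.** *Let the signal be bounded.*

*(a) If $\beta<1$, then*
$$(1-\beta)\,\mathcal E+\mathcal S\le\mathcal C+2\beta\mathcal K. \tag{16}$$
*If also the model is correct, then for every $u\ge0$, with probability at least $1-e^{-u}$,*
$$(1-\beta)\,e_t\le 3c_t+8(u+3)\qquad\text{for all }t\le T. \tag{17}$$

*(b) If $\beta=1$ and the model is correct, then*
$$E\int_0^T|z_*(t)-m(t)|^2dt+\mathcal S\le\mathcal C, \tag{18}$$
$$\mathcal E\le\mathcal C\,\big[1+\log(1+\sigma^2T/\mathcal C)\big]. \tag{19}$$

Note that (16)–(18) involve neither $\sigma$, nor the dimension, nor the length of the record. The right side of (19) is understood as $0$ when $\mathcal C=0$.

*Proof.* Inequalities (16) and (18) follow from (14), because $\mathcal H\ge0$ and $\mathcal E_{\rm opt}\le\mathcal E$.

We next prove (17). Exponentiate (15), integrate over $\mu$, and drop the nonnegative smoothing error. This gives
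$$\big\langle\exp\big[(\Lambda_t-\tfrac12c_t)/\beta\big]\big\rangle_\mu\le1. \tag{20}$$
Almost surely (20) holds for all rational $t$ and for $t=T$, and hence for all $t$ by Fatou's lemma.

Let $\tau\le T$ be a stopping time for the data. Changing from $P$ to $P_0$, we find
$$E\exp\Big[\frac{1-\beta}{\beta}\Lambda_\tau-\frac{c_\tau}{2\beta}\Big]
=E_0\Big[e^{\ell_\tau[z_*]}\big\langle e^{(\Lambda_\tau-c_\tau/2)/\beta}\big\rangle_\mu\Big]\le1.$$
By (6), $\Lambda_t=M_t+\frac12e_t$, where $M$ is a $P$-martingale with quadratic variation $e_t$. Thus also $E\exp(-\frac12M_\tau-\frac18e_\tau)\le1$.

Apply Hölder's inequality to these two bounds, with weights $\beta/(2-\beta)$ and $2(1-\beta)/(2-\beta)$. The martingale cancels, leaving
$$E\exp\frac{(1-\beta)e_\tau-2c_\tau}{4(2-\beta)}\le1.$$

Let $\tau_j$ be the first time at which $c_t\ge8j$, or $T$ if there is none. By Markov's inequality,
$$(1-\beta)e_{\tau_j}\le2c_{\tau_j}+8(u+j)\qquad\text{for all }j\ge1,$$
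except on an event of probability at most $\sum_{j\ge1}e^{-u-j}\le e^{-u}$. Given $t$, choose $j=\lfloor c_t/8\rfloor+1$. Then $t\le\tau_j$ and $c_{\tau_j}\le8j$. Hence $(1-\beta)e_t\le24j+8u$, which implies (17).

To prove (19) we bound $\mathcal E_{\rm opt}$ in terms of $\mathcal S$. For $\lambda\ge1$, solve (7) at time $T$ with weight $\beta=\lambda$ and with the noisier data $dY^\lambda=Z\,dt+\lambda\,dN$. Call the resulting ensemble $\nu^\lambda$ and its smoothing error $\rho^\lambda=z_*^\lambda(\cdot|T)-Z$. Write $\nu,\rho$ for the case $\lambda=1$.

The stochastic integrals cancel between the two exponents in (7). At a history $Z'$, therefore,
$$\log\frac{d\nu}{d\nu^\lambda}=\int_0^T(\rho^\lambda/\lambda-\rho)\cdot Z'\,ds+{\rm const}.$$
It follows that
$$0\le H(\nu|\nu^\lambda)+H(\nu^\lambda|\nu)=\int_0^T(\rho^\lambda/\lambda-\rho)\cdot(\rho-\rho^\lambda)\,ds.$$
By the Cauchy–Schwarz inequality, $(\|\rho^\lambda\|-\|\rho\|)(\|\rho^\lambda\|-\lambda\|\rho\|)\le0$. Hence $\|\rho^\lambda\|\le\lambda\|\rho\|$.

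Let $\mathcal S_{\rm opt}(s)$ be the optimal smoothing error at signal-to-noise ratio $s=\lambda^{-2}$. We have shown that $\mathcal S_{\rm opt}(s)\le\min(\sigma^2T,\mathcal S/s)$. A theorem of Guo, Shamai and Verdú [19] states that, for any signal of finite mean energy, $\mathcal E_{\rm opt}=\int_0^1\mathcal S_{\rm opt}(s)\,ds$. Thus
$$\mathcal E_{\rm opt}\le\mathcal S+\mathcal S\log(1+\sigma^2T/\mathcal S).$$
By (18), $\mathcal E\le\mathcal E_{\rm opt}+\mathcal C-\mathcal S$ and $\mathcal S\le\mathcal C$. Since $r\log(1+\sigma^2T/r)$ increases with $r$, we obtain (19). ∎

The constant in (18) is sharp, even with $\mathcal S$ omitted. Let $Z=\pm1$ be constant in time, with equal probabilities. Then $F_T\le\ell_T[Z]+N(T)^2/2T$ and $\ell_T[m]\ge\ell_T[Z]-\log2$. By (12) and (6),
$$\mathcal C-(\mathcal E-\mathcal E_{\rm opt})=2E\big(F_T-\ell_T[m]\big)\le1+2\log2.$$
When $Z=1$ the filter solves ${\rm artanh}\,z_*+tz_*=t+N(t)$, so that $1-z_*\ge\min(1,-N(t)/t)$. Hence $\mathcal E\to\infty$ with $T$, while $\mathcal E_{\rm opt}\le2\log2$. The ratio $(\mathcal E-\mathcal E_{\rm opt})/\mathcal C$ therefore tends to $1$.

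Convexity alone does not give Theorem 2. Let $X_1,\dots,X_n$ be independent with density proportional to $e^{-|x|}$ on $[-1,1]$, and observe $Z=n^{-1/2}\sum X_i$ up to $T=1$. The usual maximum-a-posteriori cost, with any fixed weight $\beta$, is the convex function $\beta\sum|x_i|$ on the cube.

Its filter vanishes whenever $|Y(t)|\le\beta\sqrt n$. Its dispersion $\partial z_*/\partial Y$ vanishes there too, and is at most $1/t$ elsewhere. Since $EY(t)^2\le2t$, Chebyshev's inequality gives $\mathcal C\le2/(\beta^2n)$. Since $EZ^4\le3$, we also have $\liminf_n\mathcal E\ge{\rm Var}\,X_1>0$. Thus $\mathcal E/\mathcal C\to\infty$ for this cost.

### I.5. Convex Closures

In practice the effective action must be approximated. The following result says which approximations preserve the basic inequality (20). It also shows that the effective action is the largest cost that does so.

**Theorem 3.** *Let $Z(t)=B(t)X$, where $X$ is a bounded random vector with cumulant function $W$ and effective action $\Gamma$. Let $J=V^*$, with $V$ convex, $C^2$ and of bounded gradient. Define the filter by (10)–(11), and put $c_t=2V(0)+\int_0^t{\rm tr}\,C\,ds$.*

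*Then (20) holds for every $d$, $T$ and $B$ if and only if $J\le\beta\Gamma$. In that case*
$$\mathcal E\le\mathcal C+\beta\,(\mathcal E_{\rm opt}+2\mathcal K), \tag{21}$$
*and (17) holds if $\beta<1$ and the model is correct.*

*Proof.* By Lemma 1, inequality (20) says that $F_t\ge\beta\log\langle e^{\ell_t[Z]/\beta}\rangle_\mu$. We have proved this for $V=\beta W(\cdot/\beta)$. By (13) it persists for any larger $V$, that is, whenever $J\le\beta\Gamma$.

For the converse take $B=\sqrt\delta\,I$ and $t=1$. Then $\eta_1$ has a positive density, so by continuity
$$V(\eta)\ge F(\eta,\delta I)\ge\beta\log\big\langle e^{(\eta\cdot X-\delta|X|^2/2)/\beta}\big\rangle_\mu\qquad\text{for all }\eta.$$
Letting $\delta\to0$ gives $V\ge\beta W(\cdot/\beta)$.

The proof of (17) used nothing about the cost except (20). Finally, (20) and Jensen's inequality give
$$\langle\Lambda_T\rangle_{\pi_T}-\tfrac12c_T\le\beta H(\pi_T|\mu).$$
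Its expectation is (21). ∎

The Rayleigh–Ritz approximations of [1] need not be convex. Here is a closure that is convex and lies on the correct side of $\Gamma$.

Let $S_1,\dots,S_q$ be a Markov chain with transition operator $Q$, and let $Z(t)=\mathcal Z(S_k)$ during the $k$th time step. Choose a bounded vector $M$ of moment functions. Put $\varphi_k=\alpha_k\cdot M$ for $k\le q$, and $\varphi_{q+1}=0$. Define
$$\widetilde W(h)=\inf_{\alpha}\Big\{\log\langle e^{\varphi_1(S_1)}\rangle_\mu+\sum_{k=1}^q\sup_s\big[h_k\cdot\mathcal Z(s)+\log Qe^{\varphi_{k+1}}(s)-\varphi_k(s)\big]\Big\}.$$
This keeps the exponential trial form of [1] for the adjoint state, but replaces the trial distribution by a supremum, as in the classical Collatz–Wielandt bound.

The expression in braces is jointly convex in $(h,\alpha)$, so $\widetilde W$ is convex. Denote the $k$th supremum by $b_k$. Backward induction shows that the conditional mean of $\exp\sum_{j\ge k}h_j\cdot\mathcal Z(S_j)$, given $S_k=s$, is at most $\exp(\varphi_k(s)+\sum_{j\ge k}b_j)$. Hence $\widetilde W\ge W$. Taking $\alpha=0$ shows that $\widetilde W(0)=0$, and $\widetilde W$ is Lipschitz because $\mathcal Z$ is bounded.

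Let $V$ be the convolution of $\beta\widetilde W(\cdot/\beta)$ with a narrow Gaussian. Convolution can only increase a convex function, and $V(0)$ is as small as we please. Theorem 3 therefore applies for any choice of the moments. We do not address the cost of evaluating the suprema.

## II. The Accuracy of Convex Variational Filters

Throughout this Part the model is assumed correct.

### II.1. The Square-Root Law

Part I compared the error with the reported dispersion. We now compare it with the optimal error.

**Theorem 4.** *Suppose that $|Z|\le\sigma$ and $\mathcal E_{\rm opt}\le\epsilon\,\sigma^2T$. Then the estimator (7) with $\beta=\epsilon^{-1/2}$ satisfies*
$$\mathcal E\le2\sqrt\epsilon\;\sigma^2T.$$
*If $|Z(t)|=\sigma$ identically, then $\beta=\epsilon^{-1/3}$ gives $\mathcal E\le6\,\epsilon^{2/3}\sigma^2T$.*

*Proof.* By (9), ${\rm tr}\,C(t)\le(\sigma^2-|z_*(t)|^2)/\beta$. Put $y=\mathcal E/(\sigma^2T)$. The sum rule gives $y\le\beta\epsilon+1/\beta$, which proves the first claim.

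If $|Z|=\sigma$, then $\sigma^2-|z_*|^2\le2\sigma|Z-z_*|$. Hence $y\le\beta\epsilon+2\sqrt y/\beta$. For $\beta=\epsilon^{-1/3}$ this yields $\sqrt y\le(1+\sqrt2)\,\epsilon^{1/3}$. ∎

The second case includes a signal switching between two opposite values, the simplest model of a bistable system.

### II.2. A Matching Lower Bound

The square root is not peculiar to the effective action. A convex cost must make the true histories cheap, or else the filter lags behind them. Their mixtures are then cheap as well, and the mixtures can be used to fit noise.

**Theorem 5.** *For each $\epsilon\in(0,1]$ there are a dimension $d$, a step length $\tau$ and a signal with $|Z|\le1$ having the following properties. The signal is constant on each step, with independent values from a finite set. For every horizon $T=n\tau$ one has $\mathcal E_{\rm opt}\le\epsilon T$. However, if $\beta\Gamma$ in (2) is replaced by any proper convex function of the trajectory $(z_1,\dots,z_n)\in(\mathbb R^d)^n$ for which minimizers exist, the filter has*
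$$\mathcal E\ge\sqrt\epsilon\;T/800.$$

*Proof.* Let $b=\lceil1/(2\sqrt\epsilon)\rceil$, so that $b\le\epsilon^{-1/2}$. Choose an integer $k$ with $2^k\ge4b$, and put $d=bk$ and $\tau=8kb^2$. Divide the $d$ coordinates into $b$ groups of $k$.

On each step the signal is zero with probability $\frac12$. Otherwise it is *active*: one group is chosen uniformly, its coordinates are independent random signs times $k^{-1/2}$, and all other coordinates vanish.

As in the proof of Theorem 1, $\mathcal E_{\rm opt}=2E\log(d\pi_T/d\mu)$, which is at most twice the Shannon entropy of the signal. Twice the entropy of one step is $\log(4b)+k\log2\le2k\log2$. Hence $\mathcal E_{\rm opt}\le T/(4b^2)\le\epsilon T$.

For the lower bound it suffices to consider a single step. Indeed, condition on the earlier data, and minimize the cost plus the earlier misfit over the values on all other steps. What remains is a proper convex function $J$ on $\mathbb R^d$, independent of the current signal and noise. Replacing it by its closure does not change the filter.

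Restart time at the beginning of the step. If the signal equals $x$, then $z_*(t)$ minimizes
$$J(z)+\tfrac t2|z-x|^2-(z-x)\cdot N(t).$$
Let $\psi_t(x)$ be the mean of this minimum, which is finite for $t>0$. Let $\mathcal E_0$ and $\mathcal E_1$ be the mean errors over the step, given a zero and an active signal respectively. We suppose that $\frac12(\mathcal E_0+\mathcal E_1)<d/100$ and derive a contradiction.

*The active signals must be cheap.* Use $z_*(s)$ as a trial point at a later time $t$. The new noise is independent of it, so
$$\psi_t(x)\le\psi_s(x)+\tfrac12(t-s)\,E_x|z_*(s)-x|^2.$$
The last expectation is continuous in $s>0$. This is because $z_*(s)$ depends continuously on $s$ and $N(s)$, and is $s^{-1}$-Lipschitz in $N(s)$. Fixed trial points show that $\limsup_{s\to0}\psi_s(x)\le\inf J$. Summing over a fine partition, and averaging over an active signal $X$, we obtain
$$E\psi_t(X)\le\inf J+\tfrac12\mathcal E_1. \tag{22}$$
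In particular $\inf J$ is finite.

*The zero signal cannot be much cheaper.* Choose $t\in[\tau/2,\tau]$ such that, for zero signal,
$$r:=t\,E|z_*(t)|^2\le2\mathcal E_0<d/25.$$
Since $E|N(t)|^2=td$, the Cauchy–Schwarz inequality gives
$$\psi_t(0)\ge\inf J-\sqrt{rd}. \tag{23}$$

*Convexity forces a large gap between them.* Define the convex $C^1$ function
$$\phi(y)=\min_z\big[J(z)+\tfrac12|\sqrt t\,z-y|^2\big].$$
Its gradient is $y-\sqrt t\,z$, with $z$ the minimizer. For a standard Gaussian vector $g$ we therefore have
$$\psi_t(x)=E\phi(g+\sqrt t\,x)-d/2,\qquad E|\nabla\phi(g)-g|^2=r.$$

Let $g'$ be an independent standard Gaussian vector, and take the signs in $X$ to be those of $g'$. Averaging over the choice of group gives
$$E[\sqrt t\,X\,|\,g']=a\,{\rm sign}(g'),\qquad a=\sqrt{t/(kb^2)}\in[2,\sqrt8\,].$$
Put $g''=(g+g')/\sqrt2$ and $v=g+a\,{\rm sign}(g')-g''$. Jensen's inequality, followed by the tangent inequality at $g''$, gives
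$$E\psi_t(X)-\psi_t(0)\ge E\phi(g''+v)-E\phi(g'')\ge E[g''\cdot v]-\sqrt{r\,E|v|^2}.$$
A direct calculation shows that
$$E[g''\cdot v]=d\Big(\tfrac1{\sqrt2}+\tfrac a{\sqrt\pi}-1\Big)\ge0.83\,d,\qquad
E|v|^2=d\Big(2+a^2-\sqrt2-\tfrac{2a}{\sqrt\pi}\Big)\le5.4\,d.$$

Combining this with (22) and (23), we arrive at
$$0.83\,d\le\tfrac12\mathcal E_1+3.33\sqrt{rd}<0.68\,d,$$
which is false. Each step therefore contributes a mean error of at least $d/100$. Per unit time this is $1/(800b)\ge\sqrt\epsilon/800$. ∎

Theorems 4 and 5 show that a suitable multiple of the effective action has the best worst-case guarantee, up to a constant, among convex functions of the model trajectory.

### II.3. A Convex Cost That Approaches the Optimum

In Theorem 5 the fitted history is constant on each step, like the model's own histories. One might expect this restriction to be harmless. In fact the barrier disappears without it.

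**Theorem 6.** *For every bounded signal on $[0,T]$ and every $\epsilon>0$, there are a finite family of histories $B$ and a smooth convex $V$ such that the filter (10)–(11) satisfies $\mathcal E\le\mathcal E_{\rm opt}+\epsilon$. The cost $J=V^*$ depends neither on the data nor on the current time.*

The idea is that the cost can read the current time from the residual. The residual is white noise on $[0,t]$ and zero afterwards, so the quadratic variation of its integral is $t$ in each channel. That quadratic variation is a convex function of the residual. The square-root Lasso [20] reads the noise level from the residual in a similar spirit.

*Construction.* By Appendix 1 it suffices to approximate the Bayesian filter $\bar m$ of a finite ensemble $Z^1,\dots,Z^n$, with weights $p_i$, when that filter is fed the true data.

Fix small parameters $\alpha,\gamma,\delta$. Divide $[0,T]$ into intervals $I_j$ of length $\gamma$, and also into intervals $I'_k$ of length $\delta$. As the columns of $B$ take the histories $Z^i1_{I_j}$ and $\mathbf e_11_{I'_k}$, where $\mathbf e_1$ is the first coordinate vector. Call the corresponding dual variables $h=(\zeta_{ij},\chi_k)$.

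Choose smooth functions $\lambda_j:\mathbb R\to[0,1]$, equal to $1$ on $I_j$ and vanishing at distance $\ge\gamma$ from it. Choose smooth, compactly supported functions $q_i$ with $|q_i(t)-\frac12\|Z^i\|_t^2|\le\alpha$ on $[0,T]$. Define
$$f_i(\theta,\zeta)=\sum_j\big[\zeta_{ij}+\alpha^{-1}\lambda_j(\theta)\tanh\zeta_{ij}\big]-q_i(\theta),$$
$$U(\theta,\zeta)=\alpha\log\sum_ip_ie^{f_i}+|\zeta|^2+L(\theta+\theta^2),\qquad V(h)=U(|\chi|^2,\zeta). \tag{24}$$

We check that $V$ is convex for large $L$. The first and second derivatives of $f_i$ are bounded. Since $|\tanh''|\le1$, the Hessian of $\alpha f_i+|\zeta|^2$ in $\zeta$ is at least the identity. For large $L$, each function $\alpha f_i+|\zeta|^2+L(\theta+\theta^2)$ is thus jointly convex, and increasing in $\theta\ge0$. Both properties pass to $U$, which is a log-sum-exp of these functions. Composing with the convex function $|\chi|^2$ preserves convexity.

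Appendix 2 shows that, uniformly in $t$,
$$\big(E|z_*(t)-\bar m(t)|^2\big)^{1/2}\le K\big(\alpha+\sqrt\gamma/\alpha\big)+K'\sqrt\delta. \tag{25}$$
Here $K$ is independent of $\alpha,\gamma,\delta$, and $K'$ is independent of $\delta$. Choosing $\alpha$, then $\gamma$, then $\delta$ sufficiently small proves Theorem 6. ∎

This is an existence result. The cost (24) is no easier to evaluate than the optimal filter, and we claim no accuracy for its smoother or its dispersion.

## Conclusion

For a bounded signal in white noise, the errors of the effective-action estimator obey an exact sum rule. With a correct model, the mean dispersion computed from the Hessian bounds the mean-square distance to the optimal filter. After any amount of inflation it also bounds the true error, up to a factor depending only on the inflation. The bounds implied by (20) survive any smooth, finite-dimensional convex approximation of the kind in Theorem 3. Among convex functions of the model trajectory, a multiple of the effective action attains the best worst-case order of accuracy.

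These results concern the observed variables and errors accumulated over time. They give no bound at a single instant or for unobserved variables, and they do not prevent the dispersion from overstating the error. We do not know whether the logarithm in (19) is necessary.

## Appendices

### Appendix 1: Passage from Finite Ensembles

Conditional expectations on finite partitions of $\Omega$ give signals $Z_n$ with finitely many histories, such that $|Z_n|\le\sigma$ and $Z_n\to Z$ in $L^2(\mu\otimes dt)$. After passing to a subsequence, $Z_n(t)\to Z(t)$ in $L^2(\mu)$ for almost every $t$. Lemma 1 has been proved for each $Z_n$.

Fix $t$ and work under $P_0$. The integrals $\xi_n=\int_0^tZ_n\cdot dY$ converge in $L^2$ to $\xi=\int_0^tZ\cdot dY$, and have uniformly bounded exponential moments of every order. Hence
$$\big\langle|e^{\xi_n/\beta}-e^{\xi/\beta}|\big\rangle_\mu\to0$$
in probability. Every subsequence has a further subsequence along which this holds almost surely, and we argue along one of these.

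By (7), all the minimizers lie in the ball $\|a\|_t\le\sigma\sqrt T$. On that ball,
$$\Big|\int_0^ta\cdot(Z_n-Z)\,ds\Big|\le\sigma\sqrt T\,\|Z_n-Z\|_T.$$
The right side is bounded and tends to zero in $\mu$-measure. The exponential weights in (8) therefore converge in $L^1(\mu)$, uniformly on the ball.

It follows that the functionals $G_t$ converge uniformly there, and so their minima $F_t$ converge. Strong convexity gives convergence of the minimizers in $L^2$. The ensembles $\nu_t$ then converge in total variation. Since the signals are bounded, the covariance operators converge in Hilbert–Schmidt norm. For almost every $t$, so do $z_*(t)$, $\Sigma(t,t)$ and $\Sigma(t,\cdot)$, and hence $C(t)$.

We have thus shown convergence in probability. The quantities $z_*(t)$ and ${\rm tr}\,C(t)$ are bounded by $\sigma$ and $\sigma^2/\beta$, so they converge in $L^2(P_0\otimes dt)$. In particular their limits have progressively measurable versions. Every term of (12) passes to the limit. Since $P\ll P_0$, the identity holds under $P$ too.

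The same argument applies to the Bayesian weights $e^{\ell_t[Z_n]}$. For a correct model, it shows that the Bayesian filters of the $Z_n$ converge to $m$ in $L^2(P\otimes dt)$, as used in II.3.

### Appendix 2: Proof of the Estimate (25)

Here $O(\cdot)$ denotes a bound in every $L^p(P)$, $p<\infty$, uniform in $t$ and in the indices. Its constant depends only on $p,\sigma,T,n$. The constant in $O'(\cdot)$ may also depend on $\alpha$, $\gamma$ and the choices made in (24), but not on $\delta$. All three parameters are at most $1$.

Let $w_i\propto p_ie^{f_i}$ be normalized weights, and let $\theta=|\chi|^2$. Differentiating (24), we find for $s\in I_j\cap I'_k$
$$B(s)\nabla V(h)=\sum_i\Big[w_i\big(\alpha+\lambda_j(\theta)\,{\rm sech}^2\zeta_{ij}\big)+2\zeta_{ij}\Big]Z^i(s)+2\,(\partial_\theta U)\,\chi_k\,\mathbf e_1. \tag{26}$$
At most three of the $\lambda_j(\theta)$ are nonzero. Also $|\partial_\theta U|$ is at most a constant, independent of $\delta$, times $1+\theta$.

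First consider the raw data $\eta_t=(\zeta^0,\chi^0)$, whose components are
$$\zeta^0_{ij}=\int_{I_j\cap[0,t]}Z^i\cdot dY,\qquad \chi^0_k=\int_{I'_k\cap[0,t]}dY_1.$$
Since the drift in (1) is bounded,
$$\zeta^0_{ij}=O(\sqrt\gamma),\qquad \chi_k^0=O(\sqrt\delta),\qquad|\chi^0|^2=t+O(\sqrt\delta).$$

The fitted history $a=Bx_*$ minimizes the 1-strongly convex functional in (13). Its norm is therefore at most that of the gradient at $a=0$. By (26),
$$\|a\|_t\le\|B\nabla V(\eta_t)\|_t=O(\alpha+\sqrt\gamma)+O'(\sqrt\delta).$$

The actual dual variable is $h=\eta_t-\int_0^tB^\top a\,ds$. By the Cauchy–Schwarz inequality,
$$|\zeta_{ij}-\zeta^0_{ij}|\le\sigma\sqrt\gamma\,\|a\|_t,\qquad
\Big|\sum_j(\zeta_{ij}-\zeta^0_{ij})\Big|\le\sigma\sqrt T\,\|a\|_t,\qquad
|\chi-\chi^0|\le\sqrt\delta\,\|a\|_t.$$
Consequently
$$\theta=t+O'(\sqrt\delta),\qquad \chi_k=O'(\sqrt\delta),\qquad \zeta_{ij}=O(\sqrt\gamma)+O'(\sqrt\delta).$$

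We may thus replace $\theta$ by $t$ in all the $\lambda_j$ and $q_i$, with a total error $O'(\sqrt\delta)$. This gives
$$f_i=\ell_t[Z^i]+O(\alpha+\sqrt\gamma/\alpha)+O'(\sqrt\delta).$$
The weights are Lipschitz functions of the $f_i$. They therefore differ from the Bayesian weights, which are proportional to $p_ie^{\ell_t[Z^i]}$, by the same order.

Finally, evaluate (26) at $s=t$, where $\lambda_j(t)=1$. We obtain
$$z_*(t)=\sum_iw_iZ^i(t)+O(\alpha+\sqrt\gamma)+O'(\sqrt\delta),$$
and (25) follows.
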